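\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathfrak D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\rgeq}{\trianglerighteq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Unique barycentric decompositions for quantum divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A divergence is a real function of a tuple of states which is additive under tensor products and does not increase under channels. Haapasalo showed that every divergence is a barycentre over the so-called test spectrum. We prove that, for every $d\geq2$, the normalized divergences on $d$-tuples of finite-dimensional quantum states with a common support form a Choquet simplex. Each is the barycentre of exactly one Radon probability measure on the extreme divergences. Quantum uniqueness was previously known for pairs of states at a fixed R\'enyi order different from one. For all the preordered semirings in Haapasalo's theorem, we determine when two measures have the same barycentre. This reduces uniqueness to the derivations, where it can fail in general. Our main step is to show that the quantum derivations form a lattice. In particular, the additive monotone quantum extensions of the Kullback--Leibler divergence form a Choquet simplex. In contrast with the other orders, its set of extreme points is not closed.
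\end{abstract}

\maketitle

\section{Introduction}

A quantum experiment with $d$ hypotheses is a $d$-tuple of density operators. In this paper the operators always act on a finite-dimensional space and have a common support. A \emph{divergence} is a real function on all such experiments which is additive under tensor products and does not increase when the same channel is applied to every entry. Once they are normalized at one fixed experiment, the divergences form a compact convex set $\D$.

For pairs of probability distributions, Mu, Pomatto, Strack and Tamuz \cite{MPST21} proved that every divergence is a mixture of R\'enyi divergences. Haapasalo \cite[Theorem 7]{Haa} combined their method with a Vergleichsstellensatz of Fritz \cite{Fritz} and extended the result to a class of preordered semirings which includes the quantum experiments. Every $D\in\D$ has the form
\begin{equation}\label{eq:bary}
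D(x)=\int_{\hat\D}\Delta(x)\,d\mu(\Delta),\qquad \hat\D=\D_{\rm nd}\cup\D_1\cup\dots\cup\D_d,
\end{equation}
for some probability measure $\mu$. The part $\D_{\rm nd}$ of the \emph{test spectrum} $\hat\D$ consists of logarithms of homomorphisms, such as the sandwiched R\'enyi divergences. The parts $\D_k$ consist of derivations, such as the Umegaki and Belavkin--Staszewski relative entropies. Haapasalo also showed that the extreme points of $\D$ are the points of $\D_{\rm nd}$ and the extreme points of the sets $\D_k$ \cite[Theorem 14]{Haa}.

These results do not say how far $D$ determines $\mu$. It cannot do so completely, because each $\D_k$ is convex. The sharp question is whether $D$ is a mixture of \emph{extreme} divergences in only one way. Extremality does not by itself exclude linear relations, as the four vertices of a square show.

Classical uniqueness results appear in \cite{MPST24} for monotone additive statistics and in \cite{Bal} for multivariate divergences. The closest quantum result is due to Roy \cite[Theorem 2.4]{Roy}. For $d=2$ and a fixed order $\alpha\in(0,\infty)\setminus\{1\}$, the divergences extending the classical R\'enyi divergence of order $\alpha$ form a Bauer simplex, that is, a simplex whose extreme points form a closed set. At order one, Roy describes the extensions as limits of an interpolation construction \cite[Theorem B]{Roy} and lists their convex structure among the remaining questions.

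We prove the following.
\begin{itemize}
\item In every semiring covered by \eqref{eq:bary}, the divergence $D$ determines the restriction of $\mu$ to $\D_{\rm nd}$, and the mass and barycentre of its restriction to each $\D_k$. It determines nothing else (Theorem \ref{thm:fibres}).
\item For quantum experiments and every $d\geq2$, each $\D_k$ is a Choquet simplex, and so is $\D$. Thus \eqref{eq:bary} holds with exactly one Radon probability measure concentrated on $\ext\D$ (Theorem \ref{thm:main}). No classical restriction is prescribed and no continuity is assumed.
\item The quantum simplices $\D_k$ are not Bauer simplices. We give an explicit family of extreme points whose closure is convex (Theorem \ref{thm:notBauer}).
\end{itemize}
For $d=2$, the last two statements apply in particular to Roy's set of extensions of order one.

The second statement does not follow from the semiring axioms, since every compact convex set occurs as $\D$ for some semiring (Example \ref{ex:any}). The difficulty is that a derivation is affine under flagged mixtures, so these reveal nothing about its decomposition. We use instead the gradient of a derivation in its reference arguments. By the de Finetti theorem, the gradient is described by a measure, which we call the \emph{law} of the derivation. For $d=2$ such a law appears in \cite[Appendix D]{Roy}, and supporting functionals on tensor powers are a central tool of that paper. Our contribution is to show that the minimum and the positive difference of two laws are again laws. For this we let the reference operators depend on the point of the measure space, using observables of mean-field type \cite{RW}. We then show that the Hessian of the resulting function commutes with the relevant Radon--Nikodym derivative. This last step is modelled on the familiar proof that invariant measures form a simplex.

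Section \ref{sec:back} collects the definitions and the results we quote. Section \ref{sec:general} treats general semirings. In Section \ref{sec:quantum} we construct the law (Subsection \ref{sub:law}), introduce variable references (Subsection \ref{sub:fields}), prove the main theorem (Subsection \ref{sub:lattice}) and study extreme points (Subsection \ref{sub:extreme}).

\section{Background}\label{sec:back}

We write $I$ for the identity operator and $\one_E$ for the indicator of a set $E$. For matrices, $\|\cdot\|_\infty$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\subsection{Preordered semirings and the test spectrum}

We work in the setting of \cite{Fritz,Haa}. Let $S$ be a commutative semiring with a preorder $\rgeq$ compatible with both operations. We assume that sums and products of nonzero elements are nonzero, and that the following data are given.
\begin{itemize}
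\item A \emph{power universal} $u\rgeq1$: whenever $x\rgeq y$, we have $yu^n\rgeq x$ for some $n$.
\item A surjective homomorphism $\|\cdot\|:S\to\R_{>0}^d\cup\{0\}$ with trivial kernel, whose fibres are the classes of the equivalence relation generated by $\rgeq$. Its components are denoted by $\|\cdot\|_{(k)}$.
\end{itemize}
Let $G$ be the multiplicative group of those elements $x/y$ of the semifield of fractions for which $\|x\|=\|y\|\neq0$.

\begin{definition}
A \emph{normalized divergence} is a monotone map $D:S\setminus\{0\}\to\R$ with $D(xy)=D(x)+D(y)$ and $D(u)=1$. We put $D(x/y)=D(x)-D(y)$ and identify divergences which agree on $G$. The resulting subset of $\R^G$, with the product topology, is denoted by $\D$.
\end{definition}

The identification discards only functions of $\|x\|$, the transition functions of \cite{Haa}. Since $\R$ is divisible, every homomorphism $G\to\R$ extends to all nonzero fractions, so $\D$ is closed in $\R^G$. The power universal bounds each coordinate. Hence $\D$ is compact and convex.

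\begin{definition}
The set $\D_{\rm nd}$ consists of the divergences $\log\Phi/\log\Phi(u)$. Here $\Phi$ is an order-preserving or order-reversing homomorphism into $(\R_+,+,\cdot)$ or $(\R_+,\max,\cdot)$, with trivial kernel and $\Phi(u)\neq1$.

A \emph{monotone derivation at $\|\cdot\|_{(k)}$} is an additive monotone map $\Delta:S\to\R$ satisfying the Leibniz rule $\Delta(xy)=\Delta(x)\|y\|_{(k)}+\|x\|_{(k)}\Delta(y)$. The set $\D_k$ consists of the divergences $x\mapsto\Delta(x)/\|x\|_{(k)}$ for such $\Delta$ with $\Delta(u)=1$. The \emph{test spectrum} is $\hat\D=\D_{\rm nd}\cup\D_1\cup\dots\cup\D_d\subseteq\D$.
\end{definition}

\begin{theorem}[{\cite[Proposition 8.5]{Fritz}, \cite[Theorem 7]{Haa}}]\label{thm:exist}
The set $\hat\D$ is compact. For every $D\in\D$ there is a Radon probability measure $\mu$ on $\hat\D$ such that \eqref{eq:bary} holds for all $x\in G$.
\end{theorem}

The statement in \cite{Haa} has a measurability assumption. It is used there only to identify the transition function, after the identity on $G$ has been proved.

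\subsection{Simplices and symmetric states}

Let $K$ be a compact convex subset of $\D$. The cone $\R_+K$ carries its own order, in which $a\leq b$ means $b-a\in\R_+K$. The set $K$ is a \emph{Choquet simplex} if any two elements of the cone have a greatest lower bound. If $K$ is metrizable, then $\ext K$ is a $G_\delta$ set. In that case the theorems of Choquet and Meyer say that $K$ is a simplex if and only if each of its points is the barycentre of exactly one probability measure on $\ext K$ \cite{Phelps}.

We also use the quantum de Finetti theorem \cite{Stormer,HM}. Let $\Omega_n$ be positive, permutation invariant operators on $(\C^r)^{\otimes n}$, each the partial trace of the next. Then $\Omega_n=\int\tau^{\otimes n}\,d\nu(\tau)$ for all $n$, for some finite positive measure $\nu$ on the states of $\C^r$.

\section{Representing measures over preordered semirings}\label{sec:general}

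Write $\D_{\rm nd}=\D_+\cup\D_-$ according to whether $\Phi(u)>1$ or $\Phi(u)<1$. For $x\in G$ and $a\in S\setminus\{0\}$, put
\[
w_n=\frac{ax^n+1}{a+1}\in G,\qquad t_k=\frac{\|a\|_{(k)}}{\|a\|_{(k)}+1}.
\]
For a homomorphism $\Phi$, the number $\Phi(w_n)$ lies between $1$ and $\Phi(x)^n$, and its $n$th root tends to $\max\{\Phi(x),1\}$. For $\Delta\in\D_k$, additivity and the Leibniz rule give $\Delta(w_n)=nt_k\Delta(x)$. Therefore $|\Delta(w_n)|\leq n|\Delta(x)|$ on $\hat\D$, and
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{\Delta(w_n)}n=
\begin{cases}
\max\{\Delta(x),0\},&\Delta\in\D_+,\\
\min\{\Delta(x),0\},&\Delta\in\D_-,\\
t_k\Delta(x),&\Delta\in\D_k.
\end{cases}
\end{equation}
As observed in \cite{Haa}, the value $\Delta((u+1)/2)$ is greater than $1/2$ on $\D_+$, less than $1/2$ on $\D_-$, and equal to $1/2$ on the derivations. So $\D_+$ and $\D_-$ are disjoint and open in $\hat\D$. Evaluating at $(au+1)/(a+1)$ with distinct $t_k$ then shows that the convex sets $\D_k$ are disjoint and compact.

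\begin{theorem}\label{thm:fibres}
Two Radon probability measures $\mu,\mu'$ on $\hat\D$ have the same barycentre if and only if their restrictions to $\D_{\rm nd}$ coincide and
\[
\int_{\D_k}\Delta(x)\,d\mu(\Delta)=\int_{\D_k}\Delta(x)\,d\mu'(\Delta)\qquad(x\in G,\ k=1,\dots,d).
\]
\end{theorem}

\begin{proof}
The conditions are clearly sufficient. Suppose that $\nu=\mu-\mu'$ annihilates all evaluations. By \eqref{eq:limit} and dominated convergence,
\[
0=c(x)+\sum_{k=1}^dt_k\int_{\D_k}\Delta(x)\,d\nu(\Delta),
\]
where $c(x)$ does not depend on $a$. The vector $(t_k)$ ranges over $(0,1)^d$, so each of the $d$ integrals vanishes. Consequently $\nu|_{\D_{\rm nd}}$ also annihilates all evaluations.

Let $s(\Delta)=\pm1$ on $\D_\pm$. For $x_1,\dots,x_r\in G$ we have, boundedly on $\D_{\rm nd}$,
\[
\frac1n\Delta\Big(\frac{x_1^n+\dots+x_r^n}{r}\Big)\longrightarrow s(\Delta)\max_i\,s(\Delta)\Delta(x_i).
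\]
Let $\tilde\nu$ be the image of $s\,\nu|_{\D_{\rm nd}}$ under the embedding $\Delta\mapsto(\Delta,s(\Delta))$ into the compact space $\hat\D\times\{\pm1\}$. Then $\tilde\nu$ annihilates every function $(\Delta,s)\mapsto\max_is\Delta(x_i)$.

These functions are closed under sums and maxima, so their rational span is a lattice. They separate points, and the choice $x_1=u$, $x_2=1/u$ gives the constant $1$. By the lattice form of the Stone--Weierstrass theorem, their span is dense in the continuous functions. Hence $\tilde\nu=0$, and so $\nu|_{\D_{\rm nd}}=0$.
\end{proof}

Let $M_+(\D_{\rm nd})$ be the cone of finite positive Radon measures on $\D_{\rm nd}$. If $\D_k$ is empty, we read $\R_+\D_k$ as $\{0\}$.

\begin{corollary}\label{cor:product}
The map $(\mu,D_1,\dots,D_d)\mapsto\int\Delta\,d\mu+D_1+\dots+D_d$ is an isomorphism of convex cones
\[
M_+(\D_{\rm nd})\times\R_+\D_1\times\dots\times\R_+\D_d\longrightarrow\R_+\D.
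\]
In particular, $\D$ is a Choquet simplex if and only if every nonempty $\D_k$ is.
\end{corollary}

\begin{proof}
The map is onto by Theorem \ref{thm:exist}, since each $\D_k$ is compact and convex. For injectivity, represent each $D_k$ by a multiple of a point mass and apply Theorem \ref{thm:fibres}; the total mass is the value at $u$. The last claim follows because $M_+(\D_{\rm nd})$ is a lattice.
\end{proof}

Reading off the extreme rays recovers Haapasalo's identity
\begin{equation}\label{eq:ext}
\ext\D=\D_{\rm nd}\cup\ext\D_1\cup\dots\cup\ext\D_d.
\end{equation}

\begin{example}\label{ex:any}
The following is a variant of the dual numbers used in \cite{Fritz}. Let $K$ be any nonempty compact convex set in a locally convex space. Let $S$ consist of $0$ and the pairs $(r,f)$, where $r>0$ and $f$ is a continuous affine function on $K$. Add componentwise, and put $(r,f)(r',f')=(rr',rf'+r'f)$. Let $(r,f)\rgeq(r',f')$ mean that $r=r'$ and $f\geq f'$. Our assumptions hold with $d=1$, $\|(r,f)\|=r$ and $u=(1,1)$. The group $G$ is the ordered group of continuous affine functions on $K$, so $\D\cong K$.
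\end{example}

\section{Quantum divergences and relative entropies}\label{sec:quantum}

From now on $d\geq2$ and $S$ is the quantum majorization semiring $Q^d$. Its elements are $d$-tuples of positive semidefinite matrices with a common support, up to isometries. The operations are $\oplus$ and $\otimes$, and $x\rgeq y$ means that one channel maps each entry of $x$ to the corresponding entry of $y$. Our assumptions hold with $\|x\|$ the tuple of traces and $u$ any tuple of pairwise distinct states \cite[Section 4.1 and Lemma 16]{Haa}. Every nonzero element is a scalar tuple times a tuple of states, so $\D$ is the set described in the introduction.

We always restrict to the common support, so all entries are positive definite. By symmetry it suffices to study $\D_1$. We write tuples as $x=(\rho,\sigma)$, and call $\sigma=(\sigma_2,\dots,\sigma_d)$ the \emph{reference}. Let $\cX$ be the set of tuples on the spaces $\C^r$, $r\geq1$, with $\tr\rho=1$. The traces of the $\sigma_k$ are arbitrary.

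\subsection{The law of a derivation}\label{sub:law}

Let $\cC$ be the cone of monotone derivations at $\|\cdot\|_{(1)}$ which vanish on the scalar tuples $(t,\dots,t)$.

\begin{lemma}\label{lem:basic}
Every $\Delta\in\cC$ is positively homogeneous, jointly convex and nonincreasing in each $\sigma_k$, and $\Delta(\rho,\rho,\dots,\rho)=0$. There are $\gamma_2,\dots,\gamma_d\geq0$ such that, for all $a\in\R_{>0}^d$,
\begin{equation}\label{eq:scale}
\Delta(a_1\rho,a_2\sigma_2,\dots,a_d\sigma_d)=a_1\Delta(\rho,\sigma)+a_1\tr\rho\,\sum_{k=2}^d\gamma_k\log\frac{a_1}{a_k}.
\end{equation}
Restriction to tuples of states is an isomorphism of $\cC$ onto $\R_+\D_1$.
\end{lemma}

\begin{proof}
The Leibniz rule gives homogeneity, and diagonalizing $\rho$ gives $\Delta(\rho,\dots,\rho)=0$. A channel maps $x\oplus x'$ to the entrywise sum of $x$ and $x'$, so $\Delta$ is convex and hence continuous. On scalar tuples, $\Delta(a)/a_1$ is a continuous homomorphism vanishing on the diagonal. With the Leibniz rule this gives \eqref{eq:scale}, and $\gamma_k\geq0$ by convexity.

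For a positive definite reference $\tau$, we have $\Delta((1+\varepsilon)\rho,\sigma+\tau)\leq\Delta(\rho,\sigma)+\Delta(\varepsilon\rho,\tau)$. The last term tends to $0$ with $\varepsilon$ by \eqref{eq:scale}. By continuity, $\Delta$ is nonincreasing in each $\sigma_k$.

On probability vectors $\Delta$ equals $\sum_k\gamma_kD_{\rm KL}(p_1\|p_k)$. Its values on states therefore determine the $\gamma_k$, and then all of $\Delta$. If $\Delta(u)=0$, these values vanish. So restriction maps $\cC$ injectively into $\R_+\D_1$.

Finally, let $\Delta$ be any monotone derivation at $\|\cdot\|_{(1)}$ and put $\delta(t)=\Delta(t,\dots,t)$. This function obeys the Leibniz rule. It is additive because $(s,\dots,s)\oplus(t,\dots,t)$ and $(s+t,\dots,s+t)$ can be converted into each other. Hence $\Delta-\delta(\tr\rho)$ lies in $\cC$, and it agrees with $\Delta$ on states.
\end{proof}

Put $\gamma=\sum_k\gamma_k$. Lemma \ref{lem:basic} shows that, when $\tr\rho=1$,
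\begin{equation}\label{eq:order}
\sigma'_k\geq e^{-\delta}\sigma_k\ \text{ for all }k\quad\Longrightarrow\quad\Delta(\rho,\sigma')\leq\Delta(\rho,\sigma)+\gamma\delta.
\end{equation}
We say that a tuple $B=(B_2,\dots,B_d)$ of Hermitian matrices \emph{supports} $\Delta$ at $x=(\rho,\sigma)$ if $-B$ is a subgradient of $\Delta(\rho,\cdot)$ at $\sigma$. Each $B_k$ is then positive semidefinite. The next lemma says that $B$ is almost determined along an approximate symmetry of $x$.

\begin{lemma}\label{lem:swap}
Let $B$ support $\Delta\in\cC$ at $(\rho,\sigma)\in\cX$. Let $U$ be a self-adjoint unitary which commutes with $\rho$ and satisfies $U\sigma_jU\leq e^\delta\sigma_j$ for all $j$, where $0\leq\delta\leq1/4$. Then, for each $k$,
\[
\big|e^{-\delta}\re\tr[B_k\sigma_kU]-\gamma_k\tr[\rho U]\big|\leq3\gamma\sqrt\delta.
\]
In particular, $\tr[B_k\sigma_k]=\gamma_k$.
\end{lemma}

\begin{proof}
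The matrices $\bar\sigma_j=(\sigma_j+U\sigma_jU)/2$ commute with $U$, and $e^{-\delta}\bar\sigma_j\leq\sigma_j\leq e^\delta\bar\sigma_j$. Let $|t|\leq1/2$. Obtain $\sigma'$ from $\sigma$ by adding $te^{-\delta}\bar\sigma_kU$ to the $k$th entry. Obtain $\bar\sigma'$ from $\bar\sigma$ by multiplying the $k$th entry by $I+tU$. Then $\sigma'_j\geq e^{-\delta}\bar\sigma'_j$ for all $j$.

Splitting into the eigenspaces of $U$ and using \eqref{eq:scale} gives
\[
\Delta(\rho,\bar\sigma')=\Delta(\rho,\bar\sigma)-\gamma_k\tr[\rho\log(I+tU)].
\]
We now apply \eqref{eq:order} twice, together with $-\log(1+s)\leq-s+s^2$ for $|s|\leq1/2$:
\[
-te^{-\delta}\re\tr[B_k\sigma_kU]\leq\Delta(\rho,\sigma')-\Delta(\rho,\sigma)\leq2\gamma\delta-\gamma_kt\tr[\rho U]+\gamma t^2.
\]
Take $t=\pm\sqrt\delta$, or let $t\to0$ from both sides if $\delta=0$. The last claim is the case $U=I$.
\end{proof}

We shall apply this to swaps of tensor factors. Let $(e_\alpha)$ be an orthonormal basis of the Hermitian $r\times r$ matrices, and let a superscript $(i)$ indicate action on the $i$th factor. Then $\sum_\alpha e_\alpha^2=rI$, and the swap of two factors $i\neq j$ is $U_{ij}=\sum_\alpha e_\alpha^{(i)}e_\alpha^{(j)}$.

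Let $\Lambda$ be the space of pairs $\lambda=(k,\omega)$, where $k\in\{2,\dots,d\}$ and $\omega=(\omega_x)_{x\in\cX}$ assigns to each $x$ a state on the Hilbert space of $x$. It is compact in the product topology. Let $\Lambda_k$ be the part with first coordinate $k$. For $x=(\rho,\sigma)\in\cX$, define
\[
b_x(\lambda)=\sigma_k^{-1/2}\omega_x\sigma_k^{-1/2}.
\]

\begin{lemma}\label{lem:law}
Every $\Delta\in\cC$ is differentiable in the reference. Write $-B(x)$ for its gradient. There is a unique finite positive Radon measure $m_\Delta$ on $\Lambda$ such that, for all $x,x'\in\cX$ and all $k$,
\begin{equation}\label{eq:law}
B_k(x)=\int_{\Lambda_k}b_x\,dm_\Delta,\qquad b_{x\otimes x'}=b_x\otimes b_{x'}\quad m_\Delta\text{-a.e.}
\end{equation}
The map $\Delta\mapsto m_\Delta$ is additive, positively homogeneous and injective.
\end{lemma}

We call $m_\Delta$ the \emph{law} of $\Delta$; compare \cite[Appendix D]{Roy} for $d=2$.

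\begin{proof}
Let $x\in\cX$ act on $\C^r$. Let $x_t$ arise from $x$ by adding $t\sigma_k^{1/2}e_\beta\sigma_k^{1/2}$ to $\sigma_k$, and let $\kappa\geq0$ be the jump of the derivative of $\Delta(x_t)$ at $t=0$. By convexity, differentiability follows once we show that $\kappa=0$ for all $k$ and $\beta$.

The right derivative of $\Delta(x_t^{\otimes n}\otimes x_{-t}^{\otimes n})$ at $0$ is $n\kappa$. Since $\Delta$ is convex and locally Lipschitz, this is a directional derivative at $x^{\otimes2n}$, and some supporting tuple $B$ attains it. Put
\[
\Omega=(\sigma_k^{1/2})^{\otimes2n}B_k(\sigma_k^{1/2})^{\otimes2n},\qquad Z_\alpha=\sum_{i\leq n}e_\alpha^{(i)}-\sum_{i>n}e_\alpha^{(i)}.
\]
Then $n\kappa=-\tr[\Omega Z_\beta]$. Lemma \ref{lem:swap} with $\delta=0$ gives $\tr\Omega=\gamma_k$ and $\tr[\Omega U_{ij}]=\gamma_k\tr\rho^2$. Hence
\[
\sum_\alpha\tr[\Omega Z_\alpha^2]=2n\gamma_k(r-\tr\rho^2).
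\]
The Cauchy--Schwarz inequality yields $n\kappa=O(\sqrt n)$, so $\kappa=0$.

Now put $\Omega_k(x)=\sigma_k^{1/2}B_k(x)\sigma_k^{1/2}\geq0$. These operators are unitarily covariant. Differentiating $\Delta(x\otimes x')=\Delta(x)+\Delta(x')$ shows that $\Omega_k(x)$ is a partial trace of $\Omega_k(x\otimes x')$.

For a finite set $Y\subset\cX$, let $y$ be the tensor product of its elements. Apply the de Finetti theorem to the sequence $\Omega_k(y^{\otimes n})$. Let $m_{k,Y}$ be the image of the resulting measure under the map sending a state to its marginals $(\omega_x)_{x\in Y}$. For $x_1,\dots,x_n\in Y$, keep only the factor $x_i$ in the $i$th copy of $y$. This gives
\begin{equation}\label{eq:moments}
\Omega_k(x_1\otimes\dots\otimes x_n)=\int\omega_{x_1}\otimes\dots\otimes\omega_{x_n}\,dm_{k,Y}.
\end{equation}
These identities fix the integrals of all polynomials in the matrix entries. So the measures $m_{k,Y}$ are consistent, and together they define a Radon measure $m_\Delta$ on $\Lambda$.

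Compare \eqref{eq:moments} for the lists $(x\otimes x',x_1,\dots,x_n)$ and $(x,x',x_1,\dots,x_n)$. It shows that $\omega_{x\otimes x'}-\omega_x\otimes\omega_{x'}$ is orthogonal to all polynomials, which proves \eqref{eq:law}. Conversely, \eqref{eq:law} implies \eqref{eq:moments}. This gives uniqueness, and hence additivity and homogeneity. Finally, the gradient and the condition $\Delta(\rho,\dots,\rho)=0$ determine $\Delta$.
\end{proof}

\subsection{References which vary over the space of the law}\label{sub:fields}

A \emph{field} is a bounded Borel map $W$ from $\Lambda$ to the Hermitian matrices of a given size. It is \emph{positive} if $W\geq c^{-1}I$ for some $c>0$. It is \emph{regular, based on} a finite set $Y\subset\cX$, if it is a Lipschitz function of $k$ and $(\omega_y)_{y\in Y}$ only. We regard a reference $\sigma$ as the field $(k,\omega)\mapsto\sigma_k$. Our aim is to extend $\Delta(\rho,\cdot)$ to positive fields. We do this by estimating each $\omega_y$ on many auxiliary copies of $y$.

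For each $y\in\cX$, fix an informationally complete finite POVM $(M_a)$ on its Hilbert space. Fix also Hermitian matrices $C_a$ with $\sum_a\tr[\tau M_a]C_a=\tau$ for all $\tau$. Given $n$ outcomes, let $\hat\omega_y$ be the state nearest to $n^{-1}\sum_iC_{a_i}$ in $\|\cdot\|_2$. Changing one outcome changes $\hat\omega_y$ by $O(1/n)$.

For a finite set $Y$, write $(R,T)=\bigotimes_{y\in Y}y^{\otimes n}$. Let $(M_o)$ be the product POVM on this system, and let $\hat\omega(o)=(\hat\omega_y(o))_{y\in Y}$ be the estimates. For a regular field $W$ based on $Y$, put
\[
Q_k(W)=\sum_oW(k,\hat\omega(o))\otimes M_o.
\]
The map $Q_k$ is linear, positive and unital. If $W$ is positive, define
\begin{align*}
z_n(\rho,W)&=\Big(\rho\otimes R,\ \big((I\otimes T_k^{1/2})\,Q_k(W)\,(I\otimes T_k^{1/2})\big)_{k=2}^d\Big),\\
\Psi_n^\Delta(\rho,W)&=\Delta(z_n(\rho,W))-\tr\rho\cdot\Delta(R,T).
\end{align*}
Enlarging $Y$ only adds tensor factors to $z_n$. By the Leibniz rule, $\Psi_n^\Delta$ does not depend on $Y$, and $\Psi_n^\Delta(\rho,\sigma)=\Delta(\rho,\sigma)$.

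The next lemma is the central estimate. The important point is that $\beta_{n,W}$ does not depend on $\Delta$.

\begin{lemma}\label{lem:local}
Fix a positive definite state $\rho$, a finite set $Y$ and constants $c,L$. Let $W$ range over the regular fields based on $Y$ with $c^{-1}I\leq W\leq cI$ and Lipschitz constant at most $L$. There are fields $\beta_{n,W}\geq0$ with $\tr\beta_{n,W}\leq c$ and the following property. For each $\Delta\in\cC$ and each regular field $\xi$ based on $Y$,
\[
\frac{d}{dt}\Big|_{t=0}\Psi_n^\Delta(\rho,W+t\xi)=-\int\tr[\xi\beta_{n,W}]\,dm_\Delta+O(n^{-1/4}),
\]
uniformly in $W$. If $W$ is a reference $\sigma$, then $\beta_{n,W}=b_{(\rho,\sigma)}$ holds $m_\Delta$-a.e.
\end{lemma}

\begin{proof}
Let $z=z_n(\rho,W)\in\cX$. On $\Lambda_k$, write $Q=Q_k(W)$ and
\[
\Gamma(\lambda)=(I\otimes T_k^{1/2})\,b_z(\lambda)\,(I\otimes T_k^{1/2})\geq0.
\]
Then $\tr[\Gamma Q]=\tr\omega_z=1$, so $\tr\Gamma\leq c$. Let $\beta_{n,W}$ be the partial trace of $\Gamma$ over the auxiliary system. The last claim of the lemma follows from \eqref{eq:law}. By \eqref{eq:law} again, the derivative equals
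\begin{equation}\label{eq:exact}
-\sum_k\int_{\Lambda_k}\tr[\Gamma Q_k(\xi)]\,dm_\Delta.
\end{equation}
We have to replace $\xi(k,\hat\omega(o))$ by $\xi(\lambda)$ in $Q_k(\xi)$. By the Lipschitz property and the Cauchy--Schwarz inequality, it suffices to show for each $k$ and each $y\in Y$ that
\begin{equation}\label{eq:concentration}
\int_{\Lambda_k}\sum_o\|\hat\omega_y(o)-\omega_y\|_2^2\,\tr[\Gamma(I\otimes M_o)]\,dm_\Delta=O(n^{-1/2}).
\end{equation}

Fix $k$ and $y=(\rho_y,\sigma_y)$, and let $i,j$ index the $n$ copies of $y$. Freezing the $i$th outcome changes $W(k,\hat\omega(o))$ by $O(1/n)$. So every $Q_{k'}(W)$ is within $O(1/n)$, in operator norm, of an operator acting trivially on copy $i$. With $p=\tr\rho_y^2$, we claim that
\begin{align}
\int_{\Lambda_k}\re\tr[\Gamma QU_{ij}]\,dm_\Delta&=\gamma_kp\qquad(i\neq j),\label{eq:s1}\\
\int_{\Lambda_k}\tr[\omega_y^2]\,dm_\Delta&=\gamma_kp,\label{eq:s2}\\
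\int_{\Lambda_k}\re\tr[\Gamma Q\,\omega_y^{(i)}]\,dm_\Delta&=\gamma_kp+O(n^{-1/2}).\label{eq:s3}
\end{align}
The first two identities are Lemma \ref{lem:swap} with $\delta=0$, applied to $z$ and to $y\otimes y$.

For the third, apply the lemma to $z\otimes y$, with $U$ the swap of copy $i$ and the new copy. This $U$ commutes with $\rho\otimes R\otimes\rho_y$ and with every $I\otimes T_{k'}\otimes\sigma_{y,k'}$. Conjugation by $U$ changes $Q_{k'}(W)\otimes I\geq c^{-1}I$ by $O(1/n)$ in norm. Hence the lemma applies, for large $n$, with $\delta=O(1/n)$. Since $b_{z\otimes y}=b_z\otimes b_y$ a.e., the trace appearing there is the integral of
\[
\tr[(\Gamma Q\otimes\omega_y)U]=\tr[\Gamma Q\,\omega_y^{(i)}].
\]
This proves \eqref{eq:s3}.

Put $Z_\alpha=n^{-1}\sum_ie_\alpha^{(i)}-\tr[\omega_ye_\alpha]I$ and $N=\sum_\alpha Z_\alpha^2$. In operator norm,
\[
N=\frac1{n^2}\sum_{i\neq j}U_{ij}-\frac2n\sum_i\omega_y^{(i)}+\tr[\omega_y^2]\,I+O(1/n).
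\]
By \eqref{eq:s1}--\eqref{eq:s3}, the leading terms cancel and $\int_{\Lambda_k}\re\tr[\Gamma QN]\,dm_\Delta=O(n^{-1/2})$. Moreover $\|[Q,Z_\alpha]\|_\infty=O(1/n)$, so
\[
\re\tr[\Gamma QN]=\sum_\alpha\tr[\Gamma Z_\alpha QZ_\alpha]+O(1/n)\geq c^{-1}\tr[\Gamma N]-O(1/n).
\]
Thus $\int_{\Lambda_k}\tr[\Gamma N]\,dm_\Delta=O(n^{-1/2})$.

Finally, $\sum_a\tr[e_\alpha C_a]M_a=e_\alpha$. Expanding the square therefore gives
\[
\sum_o\Big\|\frac1n\sum_iC_{a_i}-\omega_y\Big\|_2^2\,(I\otimes M_o)=N+O(1/n),
\]
where the error comes from the terms $i=j$. Passing to the nearest state does not increase the distance to $\omega_y$. This proves \eqref{eq:concentration}. All implied constants depend only on $c$, $L$, $Y$ and $\gamma$.
\end{proof}

Fix a free ultrafilter $\mathcal U$ on the positive integers.

\begin{lemma}\label{lem:extension}
Let $\Delta\in\cC$. The function $\Psi^\Delta=\lim_{\mathcal U}\Psi_n^\Delta$ extends from regular positive fields to all positive fields so that the following hold.
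\begin{itemize}
\item[(a)] If $c^{-1}I\leq W,W'\leq cI$, then
\[
|\Psi^\Delta(\rho,W)-\Psi^\Delta(\rho,W')|\leq c\tr\rho\int\|W-W'\|_\infty\,dm_\Delta.
\]
\item[(b)] $\Psi^\Delta$ is jointly convex, positively homogeneous and additive under direct sums. It does not increase when one channel is applied to $\rho$ and to all values of $W$. Also, $\Psi^\Delta(\rho,\sigma)=\Delta(\rho,\sigma)$.
\item[(c)] For $x=(\rho,\sigma)\in\cX$, we have $\Psi^\Delta(\rho,W)\geq\Delta(x)-\int\tr[(W-\sigma)b_x]\,dm_\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider regular fields first. The limit is finite, because $\Psi_n^\Delta(\rho,W)$ lies between its values at $cI$ and $c^{-1}I$. Integrating Lemma \ref{lem:local} along a segment gives (a) when $\tr\rho=1$, and \eqref{eq:scale} gives the general case. The map $z_n$ is linear and respects direct sums and channels on the first factor, so (b) holds for each $n$. Convexity and Lemma \ref{lem:local} at the field $\sigma$ give (c).

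Every field is an $L^1(m_\Delta)$-limit of regular fields with the same spectral bounds. To see this, approximate it by polynomials and project onto the convex set of matrices obeying those bounds. Hence (a) defines the extension, and all three properties pass to the limit.
\end{proof}

\subsection{The simplex of quantum divergences}\label{sub:lattice}

We now show that a derivation splits along the level sets of the density of any summand.

\begin{lemma}\label{lem:split}
Let $\Delta=\Delta_1+\Delta_2$ with $\Delta_1,\Delta_2\in\cC$. Put $m=m_\Delta$, and let $f:\Lambda\to[0,1]$ be a Borel density of $m_{\Delta_1}$ with respect to $m$. If $J\subseteq[0,1]$ is closed and $E=f^{-1}(J)$, then $\one_Em$ is the law of some $\Delta_E\in\cC$.
\end{lemma}

\begin{proof}
Fix a positive definite state $\rho$, and write $\psi=\Psi^\Delta(\rho,\cdot)$ and $\psi_1=\Psi^{\Delta_1}(\rho,\cdot)$. Given fields $W,\xi_1,\dots,\xi_N$, put $W_s=W+\sum_js_j\xi_j$. We regard $\psi(W_s)$ and $\psi_1(W_s)$ as continuous functions on the open set of $s\in\R^N$ for which $W_s$ is positive. Their derivatives are taken in the sense of distributions.

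\emph{Step 1: if $\xi_2=f\xi_1$, then $\partial_1\psi_1(W_s)=\partial_2\psi(W_s)$.} The claim is local. We may therefore assume that $W$ is positive and work on a small ball about $0$. Choose the ball and $c$ so that the spectral bounds of $W$ and the $\xi_j$ alone ensure $c^{-1}I\leq W_s\leq cI$.

Suppose first that all the fields are regular, with no relation between $\xi_1$ and $\xi_2$. Apply Lemma \ref{lem:local} to $\Delta_1$ and to $\Delta$, with the same $\beta_{n,W_s}$. Uniformly in $s$,
\[
\partial_1\Psi_n^{\Delta_1}(\rho,W_s)-\partial_2\Psi_n^\Delta(\rho,W_s)=-\int\tr[(f\xi_1-\xi_2)\beta_{n,W_s}]\,dm+o(1).
\]
By \eqref{eq:exact}, the two functions differentiated here are Lipschitz in $s$, uniformly in $n$. They therefore converge uniformly along $\mathcal U$. For a test function $\chi$ on the ball, integration by parts gives
\[
\Big|\int\big(\psi_1(W_s)\,\partial_1\chi-\psi(W_s)\,\partial_2\chi\big)\,ds\Big|\leq c\int|\chi|\,ds\int\|f\xi_1-\xi_2\|_\infty\,dm.
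\]
By Lemma \ref{lem:extension}(a) and approximation in $L^1(m)$, this inequality holds for all fields with the given bounds. The claim follows.

\emph{Step 2: if $\xi$ vanishes outside $E$ and $\eta$ vanishes on $E$, then}
\begin{equation}\label{eq:rectangle}
\psi(W+\xi+\eta)+\psi(W)=\psi(W+\xi)+\psi(W+\eta),
\end{equation}
\emph{provided the four fields are positive.} Take the directions $f^i\xi$ and $f^i\eta$ for $0\leq i\leq N$, and label the partial derivatives by their directions. For $i,j<N$, Step 1 gives
\[
\partial_{f^{i+1}\xi}\,\partial_{f^j\eta}\,\psi=\partial_{f^i\xi}\,\partial_{f^j\eta}\,\psi_1=\partial_{f^i\xi}\,\partial_{f^{j+1}\eta}\,\psi.
\]
Hence $\partial_{q(f)\xi}\,\partial_\eta\psi=\partial_\xi\,\partial_{q(f)\eta}\psi$ for every real polynomial $q$.

Suppose that $|q|\leq2$ on $[0,1]$. Let $\chi$ be a test function supported in a small ball about $0\in\R^4$, which can be chosen independently of $q$. Then
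\[
\int\psi\big(W+t_1q(f)\xi+t_2\eta+t_3\xi+t_4q(f)\eta\big)\,(\partial_1\partial_2-\partial_3\partial_4)\chi\,dt=0.
\]
Indeed, for mollifications of $s\mapsto\psi(W_s)$ this is integration by parts, and the mollifications converge locally uniformly.

Since $J$ is closed, we can let $q$ tend pointwise to $\one_J$. Then $q(f)\xi\to\xi$ and $q(f)\eta\to0$ in $L^1(m)$. By Lemma \ref{lem:extension}(a),
\[
\int\psi\big(W+(t_1+t_3)\xi+t_2\eta\big)\,\partial_1\partial_2\chi\,dt=0.
\]
Thus $\partial_s\partial_t\psi(W+s\xi+t\eta)=0$ near the origin. As $W$ was an arbitrary positive field, the same holds near every point of the unit square. This gives \eqref{eq:rectangle}.

\emph{Step 3: construction of $\Delta_E$.} For all tuples $(\rho,\sigma)$, put
\[
\Delta_E(\rho,\sigma)=\Psi^\Delta(\rho,\one_E\sigma+\one_{E^c}\rho),
\]
and define $\Delta_{E^c}$ in the same way. By Lemma \ref{lem:extension}(b), both functions are convex, homogeneous, additive under direct sums and monotone under channels. Both vanish at $(\rho,\dots,\rho)$. When $\tr\rho=1$, \eqref{eq:rectangle} at the constant field $W=\rho$ gives
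\[
\Psi^\Delta(\rho,\one_E\sigma'+\one_{E^c}\sigma)=\Delta_E(\rho,\sigma')+\Delta_{E^c}(\rho,\sigma).
\]
In particular $\Delta=\Delta_E+\Delta_{E^c}$. Two convex functions with a differentiable sum are differentiable, so $\Delta_E$ is differentiable in the reference. Lemma \ref{lem:extension}(c) now reads
\[
\Delta_E(\rho,\sigma')-\Delta_E(\rho,\sigma)\geq-\int_E\tr[(\sigma'-\sigma)b_x]\,dm,\qquad x=(\rho,\sigma).
\]
Hence the gradient of $\Delta_E$ in $\sigma_k$ is $-\int_{E\cap\Lambda_k}b_x\,dm$.

Let $x=(\rho,\sigma)$ and $x'=(\rho',\sigma')$ lie in $\cX$. We have $b_{x\otimes x'}=b_x\otimes b_{x'}$ a.e., and $\tr[\sigma_kb_x]=\tr[\sigma'_kb_{x'}]=1$ on $\Lambda_k$. It follows that $\Delta_E(x\otimes x')-\Delta_E(x)-\Delta_E(x')$ has zero gradient in $(\sigma,\sigma')$. It vanishes when all $\sigma_k=\rho$ and all $\sigma'_k=\rho'$, so it vanishes identically. By homogeneity this is the Leibniz rule. Thus $\Delta_E\in\cC$, and $\one_Em$ satisfies \eqref{eq:law} for it.
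\end{proof}

\begin{theorem}\label{thm:lattice}
For $\Delta_1,\Delta_2\in\cC$, the measures $m_{\Delta_1}\wedge m_{\Delta_2}$ and $(m_{\Delta_1}-m_{\Delta_2})_+$ are laws of elements of $\cC$. Consequently $\Delta_1-\Delta_2\in\cC$ if and only if $m_{\Delta_1}\geq m_{\Delta_2}$, and $\cC$ is a lattice in its own order.
\end{theorem}

\begin{proof}
Use the notation of Lemma \ref{lem:split}, and let $\varphi\geq0$ be continuous on $[0,1]$. It is the uniform limit of the finite sums $\varphi_n=n^{-1}\sum_{j\geq1}\one_{\{\varphi\geq j/n\}}$. By that lemma, each $\varphi_n(f)m$ is a law.

For each state $\rho$, the gradients of the corresponding derivations converge locally uniformly in $\sigma$, and the derivations vanish at $(\rho,\dots,\rho)$. So they converge together with their gradients. The cone $\cC$ is closed under pointwise limits, and the limit has the law $\varphi(f)m$. The choices $\varphi(t)=\min\{t,1-t\}$ and $\varphi(t)=(2t-1)_+$ prove the first claim.

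If $m_{\Delta_1}\geq m_{\Delta_2}$, their difference is therefore a law. Since $\Delta\mapsto m_\Delta$ is additive and injective, $\Delta_1-\Delta_2\in\cC$. The converse follows from additivity. Thus $\Delta\mapsto m_\Delta$ is an order embedding whose range is closed under $\wedge$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$, and let $\D$ be the set of normalized divergences on $d$-tuples of finite-dimensional quantum states with a common support. Each $\D_k$ is a metrizable Choquet simplex, and $\D$ is a Choquet simplex. The set $\ext\D$ is a Borel subset of $\hat\D$. For every $D\in\D$ there is exactly one Radon probability measure $\mu$ concentrated on $\ext\D$ such that
\[
D(x)=\int_{\ext\D}\Delta(x)\,d\mu(\Delta)
\]
for all such tuples of states $x$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}, Theorem \ref{thm:lattice} and symmetry, each $\D_k$ is a simplex. By Corollary \ref{cor:product}, so is $\D$. The elements of $\D_k$ are continuous on positive definite tuples in each dimension, so countably many evaluations separate them. Hence $\D_k$ is metrizable, and $\ext\D$ is Borel by \eqref{eq:ext}.

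For existence, take a measure from Theorem \ref{thm:exist}. Replace its restriction to each $\D_k$ by the measure on $\ext\D_k$ with the same mass and barycentre.

For uniqueness, take two representing measures concentrated on $\ext\D$. By Theorem \ref{thm:fibres} they agree on $\D_{\rm nd}$, and their restrictions to each $\D_k$ have the same mass and barycentre. These restrictions are concentrated on the extreme points of a metrizable simplex, so they agree as well.
\end{proof}

\begin{remark}\label{rem:KL}
Let $d=2$, and choose a commuting pair $u$ with $D_{\rm KL}(u)=1$. Then $\D_1$ is exactly the set of divergences extending $D_{\rm KL}$, which is the set of extensions of order one in \cite{Roy}. One inclusion follows from Lemma \ref{lem:basic}. For the other, let $\mu$ represent such an extension, and integrate \eqref{eq:limit} with $x=u$ and $a$ a scalar tuple. This gives $t_1=\mu(\D_+)+t_1\mu(\D_1)+t_2\mu(\D_2)$ for all $t_1,t_2\in(0,1)$. Hence $\mu(\D_1)=1$.
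\end{remark}

\subsection{A family of extreme derivations}\label{sub:extreme}

The following construction uses the factorization of matrix weights of Wiener and Masani \cite{WM} on the real line. It is a relative of the circle constructions in \cite{Roy}. Our purpose is to prove extremality, and we derive the few properties we need.

Let $P$ be the orthogonal projection of $L^2(\R)$ onto the Hardy space $H^2$,
\[
P\varphi(\theta)=\frac{\varphi(\theta)}2+\frac{i}{2\pi}\,{\rm p.v.}\!\int\frac{\varphi(\theta')}{\theta-\theta'}\,d\theta'.
\]
It acts entrywise on vectors and matrices. On real functions, $\im P$ is skew-symmetric. A function in $H^2$ which vanishes on a set of positive measure is zero \cite[Chapter II]{Garnett}.

A \emph{weight} is a measurable matrix function $V$ on $\R$ which satisfies $c^{-1}I\leq V\leq cI$ for some $c$ and equals $I$ outside a bounded set. The operator $PV$ is positive and invertible on $H^2$. So there is a unique matrix function $h\in I+H^2$ with $Vh\in I+(H^2)^\perp$. As an $L^2$-valued map, $h-I$ depends smoothly on $V\in L^\infty$ when the bounded set is fixed. Put $K(V)=\int(V-I)h\,d\theta$. Completing the square gives
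\begin{equation}\label{eq:variational}
\langle v,K(V)v\rangle=\min_{g\in H^2}\int\big(\langle v+g,(V-I)(v+g)\rangle+|g|^2\big)\,d\theta,
\end{equation}
with the minimum attained at $v+g=hv$.

The function $h^*Vh-I=(Vh)^*h-I$ is Hermitian and lies in $H^1+H^2$. Its Fourier transform therefore vanishes on both half-lines, so $h^*Vh=I$. It follows that $h$ and $h^{-1}=(Vh)^*$ are bounded elements of $I+H^2$. By uniqueness, $h$ respects direct sums and tensor products of weights.

Now vary $V$, and denote derivatives by a dot. We have $h^{-1}\dot h\in H^2$, so differentiating $h^*Vh=I$ and \eqref{eq:variational} gives
\begin{equation}\label{eq:dots}
\dot h=-h\,P(h^*\dot Vh),\qquad\dot K=\int h^*\dot Vh\,d\theta.
\end{equation}
Since $K(I)=0$, the second identity shows that $K(V\otimes V')=K(V)\otimes I+I\otimes K(V')$. It also shows that $K(V)=\int\log V\,d\theta$ for diagonal weights.

Let $\mathbf A=(A_1,\dots,A_d)$ be disjoint bounded Borel subsets of $\R$ with union $A$. Assume that $F=A\setminus A_1$ has Lebesgue measure $|F|>0$. For a tuple $x$, let $V_x$ equal the $k$th entry of $x$ on $A_k$ and $I$ outside $A$, and let $h_x$ be the corresponding factor. Define
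\[
\Delta_{\mathbf A}(x)=|A|\tr[\rho\log\rho]-\tr[\rho K(V_x)].
\]

\begin{lemma}\label{lem:line}
The function $\Delta_{\mathbf A}$ lies in $\cC$, with $\gamma_k=|A_k|$. Under its law, $k$ and any countably many of the $b_x$ are jointly distributed as the index $k$ with $\theta\in A_k$ and the functions $h_x(\theta)\rho h_x(\theta)^*$ under Lebesgue measure on $F$.
\end{lemma}

\begin{proof}
Additivity, the Leibniz rule and the values on scalars follow from the properties of $K$. We prove monotonicity by a variational argument in the manner of Kosaki \cite{Kosaki}. On Hilbert--Schmidt space, consider the weight $Z\mapsto V_xZ\rho^{-1}$ on $A$, extended by the identity. Apply \eqref{eq:variational} with $v=\rho^{1/2}$ and $g=Z\rho^{1/2}$. The tensor rule for $K$ gives
\begin{multline*}
-\Delta_{\mathbf A}(x)=\min_{Z\in H^2}\Big\{\int_A\big(\tr[V_x(I+Z)(I+Z)^*]-\tr[\rho(I+Z+Z^*)]\big)\,d\theta\\
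+\int_{\R\setminus A}\tr[\rho Z^*Z]\,d\theta\Big\}.
\end{multline*}
Let $\Phi$ be a channel and let $Z$ be optimal for $\Phi(x)$. By the Schwarz inequality for the unital completely positive map $\Phi^*$, the function $\Phi^*(Z)$ gives a value for $x$ which is no larger. Hence $\Delta_{\mathbf A}(\Phi(x))\leq\Delta_{\mathbf A}(x)$.

By \eqref{eq:dots}, $B_k(x)=\int_{A_k}h_x\rho h_x^*\,d\theta$. The integrand respects tensor products, so the moments \eqref{eq:moments} identify the law.
\end{proof}

\begin{theorem}\label{thm:notBauer}
Let $d\geq2$. The normalization of every $\Delta_{\mathbf A}$ is an extreme point of $\D_1$. The closure of the set of these points is convex and has more than one element. Hence $\ext\D_1$ is not closed, and none of $\D_1,\dots,\D_d,\D$ is a Bauer simplex.
\end{theorem}

\begin{proof}
\emph{Extremality.} Write $b_x=h_x\rho h_x^*$ on $F$. Let $\cF$ be the completed $\sigma$-algebra on $F$ generated by these functions and the sets $A_k$.

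Suppose that $\Delta_{\mathbf A}$ has a summand in $\cC$ which is not proportional to it. The density of its law is then not constant. We may take this density to depend on countably many coordinates, since it is an a.e.\ limit of polynomials. Lemmas \ref{lem:split} and \ref{lem:line} give a set $E\in\cF$ with $0<|E|<|F|$ such that the matrices $-\int_{E\cap A_k}b_x\,d\theta$ form the gradient of a derivation $\Delta_E$. This gradient is smooth in the reference. We shall use the symmetry of the second derivative of $\Delta_E$.

Let $x_\varepsilon=(\rho_\varepsilon,I,\dots,I)$ on $\C^2$, where $\rho_\varepsilon={\rm diag}(p_1,p_2)$ is a state with $p_1-p_2=\varepsilon>0$. Its factor is ${\rm diag}(h_1,h_2)$. The function $\zeta=\bar h_1h_2$ has modulus one on $F$, and tends to $1$ in $L^2(F)$ as $\varepsilon\to0$. For $|a|=1$, put
\[
X_a=\begin{pmatrix}0&a\\\bar a&0\end{pmatrix},\qquad\text{so that}\qquad h_{x_\varepsilon}^*X_ah_{x_\varepsilon}=X_{a\zeta}\ \text{ on }F.
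\]
Let $\varphi\in L^2(F)$ be real, extended by zero. The identity $\overline{P\bar g}=g-Pg$ gives, on $F$,
\begin{equation}\label{eq:two}
\re\tr\big[X_{a'\zeta}\,P(\varphi X_{a\zeta})\,\rho_\varepsilon\big]=\re\Big(a\,\overline{a'}\,\big(p_1\varphi-\varepsilon\,\bar\zeta P(\zeta\varphi)\big)\Big).
\end{equation}

Now take $\varphi=\one_{A_k}\tr[Cb_y]$, with $k\geq2$, $y=(\rho_y,\sigma_y)\in\cX$ and $C$ Hermitian. Vary the reference of $x_\varepsilon\otimes y$ in two directions. The first changes the $k$th entry by $X_i\otimes C$, where $i=\sqrt{-1}$. The second changes the $j$th entry by $X_1\otimes\sigma_{y,j}$ for every $j\geq2$. Denote the resulting variations by $\dot V,\dot b$ and $\dot V',\dot b'$. By \eqref{eq:dots}, with $h=h_{x_\varepsilon}\otimes h_y$,
\[
\tr[\dot V'\dot b]=-2\re\tr\big[h^*\dot V'h\;P(h^*\dot Vh)\,(\rho_\varepsilon\otimes\rho_y)\big],
\]
and likewise with the directions exchanged. Take the trace over $y$, using $h_y^*\sigma_{y,j}h_y=I$ on $A_j$. By \eqref{eq:two} we obtain, on $F$,
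\[
\tr[\dot V'\dot b]=-2\varepsilon\im\big(\bar\zeta P(\zeta\varphi)\big),\qquad\tr[\dot V\dot b']=2\varepsilon\,\varphi\im\big(\bar\zeta P(\zeta\one_F)\big).
\]
These two functions have the same integral over $E$, by symmetry of the second derivative. The first is $\cF$-measurable, because $\dot b$ is an $L^1$-limit of difference quotients of $\cF$-measurable functions. Divide by $\varepsilon$ and let $\varepsilon\to0$. We find that
\begin{equation}\label{eq:hilbert}
(\im P\varphi)|_F\text{ is }\cF\text{-measurable},\qquad\int_E\big(\im P\varphi+\varphi\im P\one_F\big)\,d\theta=0.
\end{equation}

The functions $\varphi$ just used span a unital algebra of bounded functions which generates $\cF$. By density, \eqref{eq:hilbert} holds for all real $\varphi\in L^2(F,\cF)$. Its first part, applied to $\one_E$, shows that we may take $\varphi=\one_{F\setminus E}\im P\one_E$. The second part then gives
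\[
0=\int_E\im P\varphi\,d\theta=-\int\varphi\im P\one_E\,d\theta=-\int\varphi^2\,d\theta.
\]
Since $\re P\one_E=\one_E/2$, the function $P\one_E\in H^2$ vanishes on $F\setminus E$. It is therefore zero, which contradicts $|E|>0$.

\emph{Convexity of the closure.} Translating $\mathbf A$ leaves $\Delta_{\mathbf A}$ unchanged, and dilating it by $t>0$ multiplies $\Delta_{\mathbf A}$ by $t$. So it suffices to show that
\[
\Delta_{\mathbf A\cup(\mathbf A'+L)}\longrightarrow\Delta_{\mathbf A}+\Delta_{\mathbf A'}\qquad(L\to\infty).
\]
We have $K(V)=\int g\,d\theta$, where $g=(V-I)h\in L^2(A)$ solves $g+(V-I)Pg=V-I$. The operator in this equation is invertible on $L^2(A)$, because $I+P(V-I)=PV$ is invertible on $H^2$. For the union, this operator is the direct sum of those for $\mathbf A$ and $\mathbf A'$, plus off-diagonal blocks. The kernel of $P$ shows that those blocks have norm $O(1/L)$. The convergence follows.

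\emph{Two different elements.} Take $A_2=[0,1]$ and $A_k=\emptyset$ for $k>2$, so that the $\gamma_k$ do not depend on $A_1$. By \eqref{eq:dots} and \eqref{eq:two}, the second derivative of $\Delta_{\mathbf A}$ at $x_\varepsilon$, when $\sigma_2$ is varied in the direction $X_1$, is $2p_1-2\varepsilon\|P(\zeta\one_F)\|_{L^2}^2$.

The scalar factors are $h_j=\exp(-\log p_j\cdot P\one_{A_1})$. Hence $\zeta=e^{i\ell\tau}$, where $\ell=\log(p_1/p_2)$ and $\tau=\im P\one_{A_1}$. The second derivative thus equals
\[
1-\frac\varepsilon\pi\int_0^1\!\!\int_0^1\frac{\sin\big(\ell(\tau(\theta)-\tau(\theta'))\big)}{\theta-\theta'}\,d\theta\,d\theta'.
\]
For $A_1=\emptyset$ the integral is zero. For $A_1=[2,3]$, the function $\tau$ is smooth and strictly monotone on $[0,1]$, so the integral is nonzero for small $\varepsilon$. The two derivations are therefore not proportional. The midpoint of their normalizations is a limit of extreme points and is not extreme. The statements about the other $\D_k$ and about $\D$ follow by symmetry and from \eqref{eq:ext}.
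\end{proof}

\section{Conclusions}

In a general semiring, all the freedom in Haapasalo's representing measure lies within the individual sets of derivations. For finite-dimensional quantum experiments with a common support, this freedom disappears once the measure is placed on the extreme points. In particular, any two quantum divergences have a greatest common summand, and distinct extreme divergences satisfy no linear relation. This strengthens their independence in the sense of \cite{Haa}.

For pairs of states, the extensions of order one thus form a simplex, as Roy showed for the other positive finite orders. Order one is the only one of these orders at which the extreme points fail to form a closed set.

We have not described all the extreme derivations. Roy's limiting representation suggests that the normalized $\Delta_{\mathbf A}$ may be dense in $\D_1$, but we have not proved this. If they are, Theorems \ref{thm:main} and \ref{thm:notBauer} would identify $\D_1$ as the Poulsen simplex, the unique nontrivial metrizable simplex with dense extreme points \cite{LOS}. Our arguments do not cover states with different supports or infinite-dimensional systems.

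\begin{thebibliography}{99}

\bibitem{Bal} A.~Balsubramani, \emph{All you need is log}, arXiv:2606.27349.

\bibitem{Fritz} T.~Fritz, \emph{Abstract Vergleichsstellens\"atze for preordered semifields and semirings II}, arXiv:2112.05949.

\bibitem{Garnett} J.~B.~Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{Haa} E.~Haapasalo, \emph{Barycentric decompositions for extensive monotone divergences}, arXiv:2509.18725.

\bibitem{HM} R.~L.~Hudson and G.~R.~Moody, \emph{Locally normal symmetric states and an analogue of de Finetti's theorem}, Z.\ Wahrsch.\ Verw.\ Gebiete \textbf{33} (1976), 343--351.

\bibitem{Kosaki} H.~Kosaki, \emph{Relative entropy of states: a variational expression}, J.\ Operator Theory \textbf{16} (1986), 335--348.

\bibitem{LOS} J.~Lindenstrauss, G.~Olsen and Y.~Sternfeld, \emph{The Poulsen simplex}, Ann.\ Inst.\ Fourier \textbf{28} (1978), 91--114.

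\bibitem{MPST21} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica \textbf{89} (2021), 475--506.

\bibitem{MPST24} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, \emph{Monotone additive statistics}, Econometrica \textbf{92} (2024), 995--1031.

\bibitem{Phelps} R.~R.~Phelps, \emph{Lectures on Choquet's Theorem}, 2nd ed., Lecture Notes in Mathematics 1757, Springer, 2001.

\bibitem{RW} G.~A.~Raggio and R.~F.~Werner, \emph{Quantum statistical mechanics of general mean field systems}, Helv.\ Phys.\ Acta \textbf{62} (1989), 980--1003.

\bibitem{Roy} P.~Roy, \emph{Characterization of additive quantum R\'enyi divergences}, arXiv:2612.50025.

\bibitem{Stormer} E.~St{\o}rmer, \emph{Symmetric states of infinite tensor products of $C^*$-algebras}, J.\ Funct.\ Anal.\ \textbf{3} (1969), 48--68.

\bibitem{WM} N.~Wiener and P.~Masani, \emph{The prediction theory of multivariate stochastic processes, I}, Acta Math.\ \textbf{98} (1957), 111--150.

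\end{thebibliography}

\end{document}
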